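# The Free Lunch Among Finitely Many Search Algorithms That Survives Every Choice of Universal Machine

Claude

*Autonomous unpublished manuscript*

**Abstract.** No Free Lunch is known to fail for functions of bounded description length and for the Solomonoff prior. Both are defined relative to a universal machine. We fix $r$ computable, deterministic, non-retracing search algorithms, allow arbitrary performance measures of complete runs, and determine how close to a tie the choice of machine can bring them. For the Solomonoff prior, the infimum over machines of the largest performance ratio equals the exponential growth rate of a graph defined by the algorithms, and is at most $(r-1)^2$. For bounded description length and measures with values in $[0,1]$, the infimum of the largest performance difference equals an isoperimetric constant of that graph, and is at most $(r-2)/(r-1)$. Both bounds are sharp. Thus two such algorithms can always be brought arbitrarily close to a tie, while three sometimes cannot. Three simple scanning orders have a machine-independent free lunch in the first setting but not in the second.

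## 1 Introduction

The No Free Lunch theorems [19,22] give conditions under which all search algorithms perform equally well. Streeter [20] showed that these conditions fail when the description length of the cost function is suitably bounded, and when the cost function is drawn from a Solomonoff prior. Both settings depend on a universal machine. This dependence is usually ignored, since a change of machine alters description lengths only by a constant. However, the passage from a cost function to the performance vector of a fixed algorithm also alters description length only by a constant [7]. The free lunch between given algorithms is therefore of the same order as the quantity being ignored.

In this paper we fix the algorithms first and ask how much of their free lunch no universal machine can remove. Section 2 determines when an exact tie is possible. Section 3 answers the question for the Solomonoff prior, and Sect. 4 answers it for bounded description length. Section 5 shows that the resulting bounds are sharp. Section 6 gives explicit algorithms on which the two settings disagree. Section 7 discusses limitations, and Sect. 8 concludes.

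### 1.1 Terminology

**Search Algorithm Framework.** Let $Y=\{0,\dots,q-1\}$, where $q\ge2$ is a fixed power of two. For $n=2^\ell\ge q$, let $X_n=\{0,\dots,n-1\}$ be the set of $\ell$-bit chromosomes. Let $F_n=Y^{X_n}$. Let $H_n$ be the set of *balanced* functions, which take each value equally often. This is the permutation closure of the hashing function $x \bmod q$ used in [20]. Throughout, either $C_n=F_n$ for all $n$ or $C_n=H_n$ for all $n$, and $C=\bigcup_nC_n$. Results hold for both choices unless one is specified.

A search algorithm is deterministic, non-retracing and computable, and receives $n$ as input. Its *performance vector* on $f$ lists the $n$ cost values in the order observed. We regard functions and performance vectors as strings in $Y^n$.

A *family* is a list $A_1,\dots,A_r$ of $r\ge2$ search algorithms. Let $V_if$ be the performance vector of $A_i$ on $f$. Replaying $A_i$ recovers $f$ from $V_if$, so $V_i$ is a computable bijection of each $C_n$ [19]. A *fixed-order* algorithm visits $\pi(0),\pi(1),\dots$ for a permutation $\pi$ of $X_n$, and has performance vector $f\circ\pi$.

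A *performance measure* $M$ is a bounded non-negative function of the performance vector. Under a distribution $P$ on $C$, overall performance is
$$M_O(A_i)=\sum_{f\in C}P(f)\,M(V_if).$$

**Machines.** As in [8], a program for $f$ is a binary string on which the machine prints the table of $f$. A machine $U$ is *universal* if, for every machine $W$, there is a string $w$ with $U(wp)=W(p)$ for all $p$. Let $K_U(f)$ be the length of a shortest program for $f$, and let
$$C^U_{n,k}=\{f\in C_n:K_U(f)\le k\}.$$
For the Solomonoff prior all machines are self-delimiting, and $P_U(f)=\sum_{U(p)=f}2^{-|p|}$. Normalizing $P_U$ would not affect our results.

We use two standard facts [14]. If $f_1,f_2,\dots$ is a computable sequence and $U$ is universal, then $K_U(f_s)=O(\log s)$ and $P_U(f_s)\ge c/s^2$ for some $c>0$. Every lower semicomputable $Q\ge0$ of total mass at most 1 equals $P_W$ for some self-delimiting machine $W$.

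**The Size of a Free Lunch.** Let $t_{ij}=V_j^{-1}V_i$. Thus $A_j$ sees on $t_{ij}f$ what $A_i$ sees on $f$.

Under $P_U$, let $\rho_U$ be the supremum of $M_O(A_i)/M_O(A_j)$ over all $i,j$ and all $M$ not identically zero on $C$. It suffices to consider indicators of single vectors, so
$$\rho_U=\sup_{f,i,j}\frac{P_U(f)}{P_U(t_{ij}f)}.\tag{1.1}$$
Under the uniform distribution on a non-empty $S\subseteq C_n$, let $D(S)$ be the maximum of $M_O(A_i)-M_O(A_j)$ over all $i,j$ and all $M$ with values in $[0,1]$. Then
$$D(S)=1-\min_{i,j}\frac{|V_iS\cap V_jS|}{|S|}.\tag{1.2}$$
Let $\delta_U$ be the supremum of $D(C^U_{n,k})$ over all $n,k$ for which this set is non-empty. The *guaranteed ratio* and the *guaranteed difference* of the family are
$$\rho=\inf_U\rho_U,\qquad\delta=\inf_U\delta_U,$$
where $U$ ranges over the universal machines of the appropriate kind.

Exchanging the two scales would give degenerate questions. On a uniformly weighted set, the largest ratio is either 1 or $\infty$. Under $P_U$, all differences can be made small by giving most of the weight to a distribution for which No Free Lunch holds.

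**Graph-Theoretic Terminology.** The *performance graph* is the bipartite multigraph with functions on the left, performance vectors on the right, and an edge of color $i$ from each $f$ to $V_if$. Every vertex meets exactly one edge of each color.

Let $\Gamma$ be the group of permutations of $C$ generated by the $t_{ij}$. Let $d(f,g)$ be the least number of maps $t_{ij}$ needed to take $f$ to $g$, or $\infty$ if this is impossible. It is half the distance in the performance graph. Put
$$B(f,R)=\{g:d(f,g)\le R\},\qquad b(R)=\max_{f\in C}|B(f,R)|.$$
Since $b(R+R')\le b(R)b(R')$, the *growth rate*
$$\omega=\lim_{R\to\infty}b(R)^{1/R}$$
exists and satisfies $b(R)\ge\omega^R$ for all $R$.

### 1.2 Earlier Results

No Free Lunch holds for all algorithms exactly when the distribution is invariant under permutations of the domain [11,20]. Streeter combined this with counting arguments to obtain his two negative results. Everitt, Lattimore and Hutter [8] showed that the universal distribution gives a free lunch on every sufficiently large search space, including for optimization time. They also bounded that free lunch by machine-dependent constants. The algorithms that differ in these results may be chosen after the machine.

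Whitley and Rowe [21] showed that a few given algorithms can tie on sets much smaller than a permutation closure. Orbits of the maps $t_{ij}$ come from this line of work. The effect of the reference machine has been studied in general by Müller [16], and in reinforcement learning by Leike and Hutter [13]. The closest construction to ours is that of Alexander and Hutter [1], who make a universal machine invariant under a finite group of symmetries. To our knowledge, $\rho$ and $\delta$ have not been studied before.

## 2 Exact Ties

We first show that symmetrizing over a finite group, as in [1], covers every family for which an exact tie is possible.

**Theorem 2.1.** The following are equivalent: (a) $\Gamma$ is finite; (b) $\rho_U=1$ for some universal self-delimiting $U$; (c) $\delta_U=0$ for some universal $U$.

*Proof:* By (1.1) and (1.2), conditions (b) and (c) say that $P_U$ and $K_U$, respectively, are constant on the orbits of $\Gamma$.

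Suppose $\Gamma$ is finite. Name its elements by distinct strings $w_\gamma$ of equal length, and let them fix all outputs outside $C$. Given a universal $U_0$ of either kind, set $U(w_\gamma p)=\gamma(U_0(p))$. This is a universal machine of the same kind with the required invariance.

Conversely, assume (b) or (c). If orbit sizes are unbounded, let $f_s$ be the first function whose orbit has at least $2^s$ elements. This sequence is computable. Invariance gives $P_U(f_s)\le2^{-s}$ or $K_U(f_s)\ge s-1$, a contradiction for large $s$.

Hence all orbits have at most $N$ elements for some $N$. Being finitely generated, $\Gamma$ has finitely many homomorphisms to the symmetric group on $N$ letters. The intersection of their kernels has finite index and acts trivially on every orbit. So $\Gamma$ is finite. □

## 3 The Solomonoff Prior

When $\Gamma$ is infinite, a machine can only spread probability gradually along the orbits. The growth rate determines how gradually. The weights used below are those of a Poincaré series, as in Patterson's construction of measures for Fuchsian groups [18].

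**Theorem 3.1 ("Growth theorem").** For every family, $\rho=\omega$.

*Proof:* (LOWER BOUND) Let $U$ be universal with $\rho_U<\infty$, and let $0<\alpha<\omega$ be rational. Let $f_R$ be the first function with $|B(f_R,R)|\ge\alpha^R$. It exists and is computable from $R$, so $P_U(f_R)\ge c/R^2$. By (1.1), each function in this ball has probability at least $\rho_U^{-R}P_U(f_R)$. Therefore
$$1\ge cR^{-2}(\alpha/\rho_U)^R$$
for all $R$, and $\rho_U\ge\alpha$.

(UPPER BOUND) Let $\lambda>\omega$ be rational. With $\lambda^{-\infty}=0$, we have
$$Z\equiv\sup_f\sum_g\lambda^{-d(f,g)}\le\sum_{R\ge0}b(R)\lambda^{-R}<\infty.$$
Let $a=1+\lceil\lg Z\rceil$, and let $U_0$ be any universal self-delimiting machine. For $g\in C$, define
$$Q(g)=2^{1-a}\sum_{f\in C,\ f\ne g}P_{U_0}(f)\lambda^{-d(f,g)}.$$
This function is lower semicomputable and has mass at most $2^{1-a}Z\le1$. So $Q=P_W$ for some self-delimiting $W$. Set $U(0^ap)=U_0(p)$ and $U(1p)=W(p)$. Then $U$ is self-delimiting and universal, and on $C$,
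$$P_U(g)=2^{-a}\sum_{f\in C}P_{U_0}(f)\lambda^{-d(f,g)}.$$
Replacing $g$ by $t_{ij}g$ changes each term by a factor of at most $\lambda$. Thus $\rho_U\le\lambda$. □

**Corollary 3.2.** Every family satisfies $\rho\le(r-1)^2$. More precisely, for every universal self-delimiting $U_0$ and rational $\varepsilon>0$, there is a universal self-delimiting $U$ with
$$\rho_U\le(1+\varepsilon)(r-1)^2$$
that runs every program of $U_0$ after a prefix of at most $1+\lceil\lg(1+2/\varepsilon)\rceil$ bits.

*Proof:* The performance graph is $r$-regular, so at most $r(r-1)^{2R-1}$ functions $g$ have $d(f,g)=R\ge1$. For $\lambda=(1+\varepsilon)(r-1)^2$, this gives $Z\le1+r/((r-1)\varepsilon)\le1+2/\varepsilon$. □

As an illustration, take any two deterministic algorithms, such as a hill climber and a hill descender. There is a machine that lengthens the programs of a given reference machine by at most nine bits, and under whose prior the two algorithms are within 1% of each other on every performance measure.

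## 4 Functions of Bounded Description Length

In this setting a machine cannot assign gradually decreasing weights. It can only decide which functions meet the bound. For integers $c\ge1$, let
$$\beta_c=\sup_{n}\ \max_{1\le s\le|C_n|}\ \min\{D(S):S\subseteq C_n,\ s\le|S|\le cs\},\qquad\beta=\inf_c\beta_c.$$
The isoperimetric constant $\beta$ measures how nearly invariant under the $t_{ij}$ a set of roughly prescribed size can be. Its definition involves no machine.

**Theorem 4.1 ("Isoperimetric theorem").** For every family, $\delta=\beta$.

*Proof:* (LOWER BOUND) Let $U$ be universal, and write $N(n,k)=|C^U_{n,k}|$. We show that $N(n,k)$ cannot skip a range of sizes as $k$ increases.

For $k\ge a$, enumerate without repetition the functions in $C$ with $K_U\le k+1$. Within each $C_n$, mark every $2^a$-th function enumerated. Fewer than $2^{k+2-a}$ functions are marked in all. A marked function is determined by $a$ and its index written in exactly $k+2-a$ bits, since these also determine $k$. Its description length is thus at most $k+2-a+2\lg a+O(1)$. Fix $a$ large enough that this is at most $k$. Then $N(n,k)\ge\lfloor N(n,k+1)/2^a\rfloor$, so
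$$N(n,k+1)<2^a(N(n,k)+1)\qquad(k\ge a).$$

Given $s\le|C_n|$, take the least $k$ with $N(n,k)\ge s$. If $k>a$, then $N(n,k)<2^as$. If $k\le a$, then $N(n,k)<2^{a+1}$. Hence $\delta_U\ge\beta_{2^{a+1}}\ge\beta$.

(UPPER BOUND) Fix $c$, $0<\varepsilon<1$, and an integer $z\ge(2c+1)/\varepsilon$. Let $S(n,j)$ be the first set minimizing $D$ among the subsets of $C_n$ with between $z^j$ and $cz^j$ elements. If $z^j>|C_n|$, let $S(n,j)=C_n$. These sets are computable and satisfy $D(S(n,j))\le\beta_c$.

Let $U_0$ be universal. Whenever $C^{U_0}_{n,k}$ is non-empty, let $j(n,k)\ge0$ be least with $z^{j(n,k)}\ge|C^{U_0}_{n,k}|$. Taking the union over all such $n$, put
$$E_k=\bigcup_n\ \bigcup_{i=1}^{j(n,k)+1}S(n,i).$$
The sets $E_k$ increase with $k$. They are uniformly enumerable, because $j(n,k)$ can be approximated from below. Also,
$$|E_k|\le2cz^2\sum_n|C^{U_0}_{n,k}|\le4cz^22^k.$$
Choose $a$ with $2^{a-1}\ge4cz^2$. Set $U(0^ap)=U_0(p)$. For $|p|=k+a-1$, let $U(1p)$ be the element with index $p$ in the enumeration of $E_k$, if there is one. No other program halts. Then $U$ is universal, has no halting program shorter than $a$, and satisfies
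$$C^U_{n,k+a}=C^{U_0}_{n,k}\cup(E_k\cap C_n).$$

If this set is non-empty, it contains $S=S(n,j+1)$, where $j=j(n,k)$. If $S=C_n$, then $D(C^U_{n,k+a})=0$. Otherwise at most $z^j+2cz^j\le\varepsilon|S|$ of its elements lie outside $S$, and (1.2) gives $D(C^U_{n,k+a})\le D(S)+\varepsilon$. Thus $\delta_U\le\beta_c+\varepsilon$. □

To bound $\beta$ we convert weights into sets by taking level sets, a device due to Namioka [17]. For a finitely supported $\mu\ge0$ on $C$, let
$$\|\mu\|=\sum_g\mu(g),\qquad I_{ij}(\mu)=\sum_g\min(\mu(g),\mu(t_{ij}g)).$$
Identifying a set with its indicator, we have $I_{ij}(S)=|V_iS\cap V_jS|$.

**Lemma 4.2.** Let $R$ and $m$ be integers. Suppose that every $f\in C$ has a non-zero weight $\mu_f$, supported on $B(f,R)$ and with values in $\{0,\dots,m\}$, such that $I_{ij}(\mu_f)\ge\theta\|\mu_f\|$ for all $i,j$. Then $\beta\le1-\theta$.

*Proof:* Let $S_h(f)=\{g:\mu_f(g)\ge h\}$ for $1\le h\le m$. Then
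$$\sum_h|S_h(f)|=\|\mu_f\|,\qquad\sum_hI_{ij}(S_h(f))=I_{ij}(\mu_f).$$
Call the list of all the numbers $|S_h(f)|$ and $I_{ij}(S_h(f))$ the *type* of $f$. The number of types is bounded by some $\tau$ independent of $n$.

A maximal collection of disjoint balls of radius $R$ in $C_n$ has at least $|C_n|/b(2R)$ members. From their centers we can therefore form $\lfloor|C_n|/J\rfloor$ disjoint batches, each consisting of $m$ functions of one type, where $J=m\tau b(2R)$.

For a batch $f_1,\dots,f_m$, form the disjoint union $S=\bigcup_hS_h(f_h)$. Because the types agree, $|S|=\|\mu_{f_1}\|$ and $I_{ij}(S)\ge I_{ij}(\mu_{f_1})\ge\theta|S|$. The union of $s$ such sets has between $s$ and $mb(R)s$ elements, and has $D\le1-\theta$. If fewer than $s$ batches are available, then $|C_n|<Js$, and we use $C_n$ itself. □

By Følner's criterion [9], $\Gamma$ is *amenable* iff for every $\varepsilon>0$ there is a finite non-empty $W\subseteq\Gamma$ with $|W\cap t_{ij}^{-1}W|\ge(1-\varepsilon)|W|$ for all $i,j$. All solvable groups are amenable.

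**Theorem 4.3.** For every family:

(a) $\delta\le(r-2)/(r-1)$;

(b) $\delta\le(\rho-1)/(\rho+1)$;

(c) $\delta=0$ if $\Gamma$ is amenable.

*Proof:* In each case we apply Lemma 4.2 and Theorem 4.1.

(a) Consider non-backtracking walks in the performance graph that start at the vector $V_1f$. Let $\mu_f(g)$ count those of odd length at most $2R-1$ that end at $g$. Let $\nu(v)$ count those of even length at most $2R-2$ that end at $v$. Counting color sequences gives $\|\mu_f\|=(r-1)\|\nu\|+1$.

Fix a color $i$. Given an even walk, delete its last edge if that edge has color $i$, and otherwise append the edge of color $i$. This map is injective, so $\mu_f(V_i^{-1}v)\ge\nu(v)$. Consequently
$$I_{ij}(\mu_f)=\sum_v\min\big(\mu_f(V_i^{-1}v),\mu_f(V_j^{-1}v)\big)\ge\|\nu\|.$$
The number $\|\nu\|$ depends only on $r$ and $R$, and tends to infinity with $R$. So $\theta$ can be taken arbitrarily close to $1/(r-1)$.

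(b) Let $\lambda>\omega=\rho$ be rational, and let $\mu(g)=\lambda^{-d(f,g)}$. Numbers $x,y$ within a factor $\lambda$ of each other satisfy $\min(x,y)\ge(x+y)/(1+\lambda)$. Hence $I_{ij}(\mu)\ge2\|\mu\|/(1+\lambda)$.

Truncating $\mu$ to $B(f,R)$ removes mass at most $\eta_R=\sum_{h>R}b(h)\lambda^{-h}$. It lowers $I_{ij}$ by at most $2\eta_R$ and leaves mass at least 1. After clearing denominators, the lemma applies with $\theta=2/(1+\lambda)-2\eta_R$. Let $R\to\infty$ and then $\lambda\to\rho$.

(c) For $W$ as in Følner's criterion, let $\mu_f(g)=|\{w\in W:wf=g\}|$. Both $\mu_f(g)$ and $\mu_f(t_{ij}g)$ are at least the number of $w\in W\cap t_{ij}^{-1}W$ with $wf=g$. So $I_{ij}(\mu_f)\ge(1-\varepsilon)\|\mu_f\|$. □

### 4.1 Discussion

Take $r=2$. For any two algorithms and any $\varepsilon>0$, a single universal machine brings their performance within $\varepsilon$ on every $[0,1]$-valued measure, for every search space and every bound on description length. Streeter's Hashing theorem still holds on that machine. It gives no machine-independent lower bound on the difference between two algorithms named in advance.

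## 5 Sharpness of the Bounds

Both bounds are trivially sharp for $r=2$. In this section we fix $r\ge3$ and show that they are attained by fixed-order algorithms whose performance graph is locally almost a tree.

A *bicycle* is a connected multigraph with minimum degree at least two and exactly one more edge than it has vertices. It consists of two cycles sharing a vertex, two cycles joined by a path, or three paths with common ends. Every connected multigraph with more edges than vertices contains a bicycle.

The next lemma exposes random permutations one value at a time, as in the girth bounds of [6,10]. Those bounds show that a short word in the permutations is not the identity. We need to exclude small bicycles at every balanced function, since a machine could give short programs to any exceptions.

**Lemma 5.1.** Let $\pi_1,\dots,\pi_r$ be independent uniformly random visiting orders of $X_n$, and let $L=\lfloor n^{1/5}/\lg n\rfloor$. With probability tending to 1, their performance graph on $H_n$ contains no bicycle with at most $L$ edges.

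*Proof:* Call a bicycle with at most $L$ edges a *pattern* if it is equipped with a bipartition into left and right and a proper edge coloring by $1,\dots,r$. A pattern consists of at most three paths or cycles, so there are $\exp(O(L))$ patterns. Let $m=\lceil n^{1/5}\rceil$. Since $L=o(m)$, it suffices to show that each pattern $\Delta$ occurs with probability $\exp(-\Omega(m))$, uniformly in $\Delta$. Fix a vertex $u_0$ of $\Delta$ of degree at least three.

*Step 1: reduction to connectivity.* Let $\Pi$ be the bipartite multigraph on two copies of $X_n$ in which an edge of color $i$ joins $x$ on the right to $\pi_i(x)$ on the left. Let $\Lambda$ have as vertices the pairs $(u,x)$, with $u\in\Delta$ and $x\in\Pi$ on the same side. Join $(u,x)$ to $(u',x')$ when $uu'$ and $xx'$ are edges of the same color.

Suppose $\Delta$ occurs in the performance graph, with the string $z_u$ at vertex $u$. Then $z_u(x)$ is constant on each component of $\Lambda$. Since $z_{u_0}$ is balanced, the vertices $(u_0,x)$ split into two equal halves with no path between them.

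Choose $m$ distinct vertices $(u_0,x)$ at random, independently of the $\pi_i$, and call them *roots*. For large $n$, each half receives at least $m/3$ roots with probability at least $1/2$. It therefore suffices to fix the roots and bound the probability of the following event $\mathcal E$: the roots can be divided into two groups, each of size at least $m/3$, with no path in $\Lambda$ between the groups.

*Step 2: a tree of walks.* In each of the three kinds of bicycle, a non-backtracking walk can be continued so as to end with any prescribed directed edge. A shortest such continuation repeats no directed edge, so it has at most $2L$ edges.

Let $a$ be the least power of two with $a\ge6n^{2/5}$. Fix a directed edge $e$ of $\Delta$, with reverse $\bar e$. Leave $u_0$ in two ways, continue each walk until it returns to $u_0$, leave again in two ways without backtracking, and repeat until there are $2a$ walks. Continue $a$ of them to end with $e$, and the others to end with $\bar e$.

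The prefixes of these walks form a tree with $O(aL)$ edges and depth $\kappa=O(L\lg n)$. Each tree edge lies over a directed edge of $\Delta$, and tree edges that meet have different colors. Call the last edges of the $2a$ walks *final*. The *weight* of a tree edge is the number of final edges at or below it, which is at most $a$.

Attach one copy of this tree to each root. The total number $T$ of tree edges satisfies
$$T\kappa=O(maL^2\lg n)=o(n).\tag{5.1}$$

*Step 3: exploration.* A *stub* is a pair $(x,i)$ such that the edge of color $i$ at $x\in\Pi$ has not been exposed. We maintain a set of *open* tree edges, holding distinct stubs. An open edge over $(u,u')$ of color $i$ holds a stub $(x,i)$ such that $(u,x)$ is connected to its root in $\Lambda$. Initially, the top edges of each tree are open and hold stubs at their root.

While there is an open edge that is not final, close it and expose the other end $x'$ of its stub $(x,i)$. Call $x'$ *old* if it belongs to a root or to a previously exposed edge.

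- If $x'$ is not old, open the children of the tree edge, with stubs at $x'$. The total open weight is unchanged.
- If $x'$ is old, open nothing. Also close the open edge holding $(x',i)$, if there is one.

The open weight starts at $2am$, and each step loses at most $2a$. Given the past, $x'$ is uniform over at least $n-T$ vertices, of which at most $2T$ are old. When an edge of weight $w$ is processed, the conditional expected loss is therefore at most
$$\frac{2Tw+2am}{n-T}.$$
The weights of all tree edges sum to at most $2am\kappa$. By (5.1), the conditional expected losses thus always sum to at most $2amT(2\kappa+1)/(n-T)=o(am)$.

Let $\xi$ be the total loss. Applying $\exp(y)\le1+2y$ for $0\le y\le1$ at each step gives $\mathbf E[\exp(\xi/2a)]\le\exp(o(m))$. Hence
$$\Pr(\xi>am/6)\le\exp(-m/12+o(m)).$$

*Step 4: joining the groups.* Condition on an exploration with $\xi\le am/6$. All open edges are now final. Fix a division of the roots into two groups of size at least $m/3$. The first group has at least $am/6$ open edges over $e$, and the second has at least $am/6$ over $\bar e$.

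These two sets of stubs have the same color and lie on opposite sides of $\Pi$. If a stub of the first set is matched to a stub of the second, the groups are connected in $\Lambda$. The unexposed part of the matching is uniform. Exposing the first set one stub at a time, we see that no such match occurs with probability at most
$$\left(1-\frac{am}{6n}\right)^{am/6}\le\exp\left(-\frac{a^2m^2}{36n}\right)\le\exp(-m).$$
There are at most $2^m$ divisions. So $\Pr(\mathcal E)\le\exp(-m/12+o(m))+2^m\exp(-m)$, as required. □

Graphs without small bicycles are known to be sparse [15]. We prove the form we need by the ball-growing argument of [2].

**Lemma 5.2.** Let $S\subseteq C_n$ be non-empty, and let $G$ be the subgraph of the performance graph formed by the edges at $S$. If $G$ has no bicycle with at most $4R+2$ edges, where $R\ge1$, then
$$D(S)\ge\frac{r-2}{r-1}-2\eta,\qquad\eta=\big((r+1)|S|\big)^{1/R}-1.$$

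*Proof:* In any subgraph of $G$, a ball of radius at most $R$ in the graph distance induces no more edges than it has vertices. Otherwise two edges outside a breadth-first tree, together with the tree paths from their ends to the center, would contain a bicycle with at most $4R+2$ edges.

Let $B_h$ be the ball of radius $h$ about some vertex. Since $G$ has at most $(1+\eta)^R$ vertices, some $h<R$ satisfies $|B_{h+1}|\le(1+\eta)|B_h|$. Deleting $B_h$ then removes at most $(1+\eta)|B_h|$ edges. Repeat this in the remaining graph until it is empty. With $S'=\bigcup_iV_iS$, we obtain $r|S|\le(1+\eta)(|S|+|S'|)$. Consequently,
$$\sum_{v\in S'}(\deg_Gv-1)=r|S|-|S'|\le(1+r\eta)|S|.$$
Since $\deg_Gv\le r$,
$$\sum_{i<j}|V_iS\cap V_jS|=\sum_{v\in S'}\binom{\deg_Gv}{2}\le\frac r2(1+r\eta)|S|.$$
Some pair therefore has $|V_iS\cap V_jS|\le(1+r\eta)|S|/(r-1)$. Now apply (1.2). □

**Theorem 5.3.** For each $r\ge3$ there is a constant $c_r$ such that the following holds with probability tending to 1, for $r$ independent uniformly random visiting orders of $X_n$. For every machine $U$ and every $k\ge0$, the set $S=\{f\in H_n:K_U(f)\le k\}$ is empty or satisfies
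$$D(S)\ge\frac{r-2}{r-1}-\frac{c_r(k+1)\lg n}{n^{1/5}}.$$

*Proof:* On the event of Lemma 5.1, apply Lemma 5.2 with $R=\lfloor(L-2)/4\rfloor$ and $|S|<2^{k+1}$. If $k+1\le R$, then $\eta=O((k+1)/R)$. Otherwise the claim is vacuous for large $c_r$. □

Thus the difference persists on balanced functions for all bounds $k=o(n^{1/5}/\lg n)$. This includes all description lengths polynomial in the chromosome length.

To treat all of $F_n$, we use the following theorem of Bordenave and Collins [3, Theorem 3]. Restrict finitely many independent uniform $n\times n$ permutation matrices to the vectors with sum zero. Then the norm of any fixed polynomial in these matrices and their inverses converges in probability to its norm in the regular representation of the free group.

**Theorem 5.4.** For each $r\ge3$, there is a family of $r$ computable fixed-order algorithms with
$$\rho=(r-1)^2,\qquad\delta=\frac{r-2}{r-1},$$
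both for $C_n=F_n$ and for $C_n=H_n$.

*Proof:* Fix a pattern $\Delta$ and a vertex $u_0$, and take random visiting orders. Closed walks at $u_0$ spell words in the letters $\pi_i^{\pm1}$, and non-backtracking walks spell reduced words. So the fundamental group of $\Delta$, which is free of rank two, embeds in the free group on these letters. Let $w_1,w_2$ be a basis of its image.

If $\Delta$ occurs among the non-constant strings, the string at $u_0$ is invariant under $w_1$ and $w_2$. Subtracting its mean gives an eigenvector of $w_1+w_1^{-1}+w_2+w_2^{-1}$ with sum zero and eigenvalue 4. In the regular representation this operator has norm $2\sqrt3<4$ [12]. By the theorem just quoted, the probability of such an occurrence tends to zero.

For each $n$, choose the first $r$-tuple of orders that maximizes the size of the smallest bicycle among the non-constant strings. This choice is computable, and that size tends to infinity with $n$.

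Fix $R$. For large $n$, the ball of graph radius $2R$ about a balanced function contains at most one cycle. In such a graph, two vertices are joined by at most two non-backtracking walks of a given length, one for each direction around the cycle. Hence $b(R)\ge r(r-1)^{2R-1}/2$. Theorem 3.1 and Corollary 3.2 give $\rho=(r-1)^2$.

Now fix $c$ and $s>q$, and let $S\subseteq C_n$ satisfy $s\le|S|\le cs$. Remove the at most $q$ constant functions to obtain $S_0$. By Lemma 5.2, $D(S_0)\ge(r-2)/(r-1)-o(1)$ as $n\to\infty$, uniformly in $S$. By (1.2),
$$D(S)=D(S_0)\,|S_0|/|S|\ge(1-q/s)D(S_0).$$
Letting $n\to\infty$ and then $s\to\infty$ gives $\beta_c\ge(r-2)/(r-1)$. Theorems 4.1 and 4.3 complete the proof. □

## 6 Separating the Two Settings

By Theorem 4.3(b), $\delta>0$ implies $\rho>1$. In this section we show that the converse fails, using two families of three fixed-order algorithms. In both, $\pi_1$ is the identity.

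The *scans* visit $X_n$ in increasing order, with the even points first, and with the odd points first. Thus $\pi_2=\sigma$ and $\pi_3=\varphi\sigma$, where $\sigma$ rotates the $\ell$ bits left and $\varphi$ flips the last bit. The group they generate is the perfect shuffle group studied in [5].

The *shears* split a chromosome into two integers $x_1,x_2$ modulo $2^{\lfloor\ell/2\rfloor}$, leaving any remaining bit unchanged. They use $\pi_2(x_1,x_2)=(x_1+2x_2,x_2)$ and $\pi_3(x_1,x_2)=(x_1,x_2+2x_1)$.

**Theorem 6.1.** The scans have $\rho=2$ and $\delta=0$. The shears have $\rho=4$ and $\delta=0$.

*Proof:* We have $t_{ij}f=f\circ\pi_i\pi_j^{-1}$. In both families the $\pi_i$ generate a group of at most $n^2$ permutations, all affine with respect to an abelian group structure on $X_n$. A non-identity element therefore moves at least half the points, and so fixes at most $q^{3n/4}$ functions. Since $|H_n|\ge q^n/(n+1)^q$, for large $n$ there is an $f\in H_n$ whose images $f\circ\gamma$ under this group are all distinct. Let $f_n$ be the first one.

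(SCANS) For $R\le\ell$, the $2^R$ products of $R$ factors from $\{\pi_2,\pi_3\}$ send 0 to different points. Applying them to $f_n$ gives $b(R)\ge2^R$.

Conversely, the non-identity maps $\pi_i\pi_j^{-1}$ are $\sigma^{\pm1}$, $(\varphi\sigma)^{\pm1}$ and $\varphi$. The maps $\sigma^h\varphi\sigma^{-h}$ are commuting involutions. So a product of at most $R$ of the $\pi_i\pi_j^{-1}$ has the form
$$\Big(\prod_{h\in J}\sigma^h\varphi\sigma^{-h}\Big)\sigma^t,$$
where $|t|\le R$ and $J$ lies in an interval of $R+1$ integers containing 0. Hence $b(R)\le(2R+1)(R+1)2^{R+1}$, and $\rho=\omega=2$.

For each $n$, the bit flips form an abelian normal subgroup with cyclic quotient. Any two commutators in $\Gamma$ therefore commute, so $\Gamma$ is solvable. Theorem 4.3(c) gives $\delta=0$.

(SHEARS) By Sanov's theorem (see [4]), the two integer matrices defining $\pi_2$ and $\pi_3$ freely generate a free group. Consider the $3\cdot2^{2R-1}$ products $\pi_{i_1}\pi_{i_2}^{-1}\cdots\pi_{i_{2R-1}}\pi_{i_{2R}}^{-1}$ in which consecutive indices differ. They are distinct in this free group, as they correspond to distinct non-backtracking closed walks in the graph with two vertices and three parallel edges. They remain distinct modulo a large power of two. Applying them to $f_n$ gives $\omega\ge4$, so $\rho=4$.

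For $\delta$, let $s\le|C_n|$ and $j=\lfloor(\lg s)/4\rfloor$. If $j\ge\lfloor\ell/2\rfloor$, every orbit in $C_n$ has at most $16^j\le s$ elements. Otherwise consider the balanced functions that depend only on $x_1$ and $x_2$ modulo $2^j$. They form a union of orbits of size at most $16^j\le s$. There are $|H_{4^j}|\ge s$ of them, provided $s$ is at least some constant $s_0$.

In either case, some union of orbits has between $s$ and $2s$ elements, and it has $D=0$. For $s<s_0$, use the set found for $s_0$, or $C_n$ if $|C_n|<s_0$. Thus $\delta=\beta=0$. □

Table 1 collects these values.

**Table 1.** The free lunch that no universal machine can remove

| Family | Guaranteed ratio $\rho$ (Solomonoff prior) | Guaranteed difference $\delta$ (bounded description length) |
|---|---|---|
| Any two algorithms | 1 | 0 |
| Three scans | 2 | 0 |
| Three shears | 4 | 0 |
| Maximum for three algorithms | 4 | 1/2 |
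| Maximum for $r$ algorithms | $(r-1)^2$ | $(r-2)/(r-1)$ |

No Free Lunch results usually carry over from deterministic to stochastic algorithms. The first row of the table does not, even when only one coin is tossed.

**Corollary 6.2.** Let $A_1,A_2,A_3$ be the scans. Let $A_*$ run $A_2$ or $A_3$ with probability $1/2$ each, so that $M_O(A_*)=(M_O(A_2)+M_O(A_3))/2$. Under the Solomonoff prior,
$$\inf_U\sup_M\frac{M_O(A_1)}{M_O(A_*)}=2.$$

*Proof:* Corollary 3.2, applied to $A_1$ and $A_2$, gives the upper bound. Now suppose the supremum for some $U$ is $\lambda<\infty$. Taking $M$ to be the indicator of $v$ gives
$$P_U(v)\le\frac\lambda2\big(P_U(v\circ\pi_2^{-1})+P_U(v\circ\pi_3^{-1})\big).$$
Apply this $\ell$ times, starting from the function $f_n$ of the previous proof. The $2^\ell$ resulting functions are distinct, so their probabilities sum to at most 1. Since $f_n$ is computable from $\ell$, we have $c/\ell^2\le P_U(f_n)\le(\lambda/2)^\ell$ for all large $\ell$. Hence $\lambda\ge2$. □

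## 7 Limitations

Our upper bounds cover all performance measures. Our lower bounds, like those of [20], provide only some measure of complete runs, and that measure may depend on the machine. They do not show that one algorithm finds good solutions sooner than another. The machines in the upper bounds depend on the family, and we do not claim that they resemble practical programming languages.

Theorem 5.3 concerns balanced functions and gives the sharp constant only for $k=o(n^{1/5}/\lg n)$. We do not know whether it extends to all $k=o(n)$. For the set of all functions, Theorem 5.4 determines the supremum over $n$ and $k$ using sets of bounded size, and gives no lower bound at a prescribed $k$. The algorithms in that theorem are found by exhaustive search and are not claimed to be efficient.

## 8 Summary and Conclusions

We have determined how much of the free lunch among finitely many computable deterministic search algorithms is independent of the universal machine. It is a growth rate for the Solomonoff prior and an isoperimetric constant for bounded description length. For $r$ algorithms, the largest possible values are a ratio of $(r-1)^2$ and a difference of $(r-2)/(r-1)$. The two settings permit exact ties for the same families, but they differ on approximate ties, even for three simple scans.
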